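# Exact Separation of Cartoons from Dense Wavelet Textures by the Total Variation Based Wavelet Shrinkage Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid model of Zeng, Li and Ng splits an image into a part of small total variation and a part of small wavelet $\ell^1$ norm. Although these penalties are equivalent up to a logarithm, we prove that the noiseless form of the model can return the true components exactly, even for dense textures. We work on a large periodic $n\times n$ pixel grid with compactly supported $C^{1,\eta}$ wavelets. The cartoon is piecewise constant, with curve-like edges and with jumps of opposite sign in each coordinate direction at least $\Delta$ apart. The texture has arbitrary amplitudes. It may use a random set of wavelets of any fixed density below $1/2$, or below $1$ if its signs are random, except for wavelets of size $n^{o(1)}$ within distance $n^{o(1)}$ of the edges. Separation then holds with high probability whenever the ratio of the two weights lies between $C/\log\Delta$ and $c/\sqrt{\log n}$. Both orders and the threshold $1/2$ are sharp. We also prove a deterministic version and an $\ell^1$ stability estimate under noise. Without the restriction near the edges exact recovery can fail, but an $L^1$ error bound independent of the amplitudes remains.

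**AMS subject classifications:** 94A08, 42C40, 26B30, 90C25

**Key words:** Image decomposition, exact recovery, total variation, wavelet shrinkage, null space property.

## 1 Introduction

Many methods of image processing regard an image as a sum of layers of different nature. In the simplest such description, the observed image is

$$f=w_0+r_0+b, \tag{1.1}$$

where $w_0$ is a cartoon, $r_0$ is a texture and $b$ is noise. Throughout, images are periodic and have $n\times n$ pixels. We write $|h|_W$ for the $\ell^1$ norm of the coefficients of $h$ in an orthonormal wavelet system.

Total variation regularization [21] is suited to cartoons, and wavelet shrinkage [12] to images with sparse expansions. Infimal convolution [5] assigns a separate penalty to each layer, an idea developed for cartoons and textures in [17, 22]. Zeng, Li and Ng [24] proposed the model

$$\min_{w,r}\ \frac12\|f-w-r\|_2^2+\alpha|r|_W+\beta\,TV(w), \tag{1.2}$$

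and studied its solution by alternating minimization. They interpret the two components of the solution as the cartoon and the detail of the image, and support this by experiments. The basic test of that interpretation is the noiseless case. If $\alpha,\beta\to0$ with $\gamma=\alpha/\beta$ fixed, then (1.2) becomes

$$\min_{w+r=f}\ F(w,r),\qquad F(w,r):=TV(w)+\gamma|r|_W. \tag{1.3}$$

Does (1.3) return $(w_0,r_0)$ when $f=w_0+r_0$, and for which $\gamma$?

There is a good reason for doubt. In the plane, the two penalties are almost the same [6, 7, 18]. Every wavelet has total variation of order one, and

$$c\,TV(h)\le |h|_W\le C\log n\cdot TV(h). \tag{1.4}$$

The existing theories of separation use hypotheses that are not available here. Guarantees based on coherence [3, 11, 20] need two weakly correlated systems, whereas the finest wavelets have inner products of order one with pixel differences. The results of [16, 23] allow a constant fraction of nonzero coefficients, but one of the systems, or their relative orientation, is random. Geometric separation [10, 13, 15] treats fixed pairs such as wavelets and curvelets, or Gabor systems and shearlets. It rests on small cluster coherence and gives errors that vanish asymptotically at high frequencies. We know of no earlier exact recovery theorem for (1.3) with textures of positive density.

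In this paper we show that the logarithm in (1.4) leaves enough room for exact separation. Let the wavelets be compactly supported and of class $C^{1,\eta}$, and let $n$ be large. Let $w_0$ have curve-like edges, with jumps of opposite sign at least $\Delta$ apart (Definition 2.1). Suppose that

$$\frac{C_0}{\log\Delta}\le\gamma\le\frac{c_0}{\sqrt{\log n}}. \tag{1.5}$$

This interval is nonempty as soon as $\Delta\ge\exp(C\sqrt{\log n})$. Suppose also that $r_0$ contains no wavelet of size at most $\ell$ within distance $\ell$ of the edges. Then $(w_0,r_0)$ is the unique solution of (1.3), whatever the amplitudes of $r_0$, in each of the following cases:

1. The wavelets of $r_0$ of equal scale and orientation are at least a fixed number of positions apart. Their signs are arbitrary.
2. They belong to a random set of fixed density $\rho<1/2$. Their signs are arbitrary.
3. They belong to a random set of fixed density $\rho<1$. Their signs are random.

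In the first case $\ell$ is a constant. In the other two, $\ell=n^{o(1)}$ and the conclusion has probability at least $1-n^{-2}$. Thus the texture may overwrite $99\%$ of all wavelet coefficients, and may cover the edges at every scale above $\ell$. Both ends of (1.5) have the optimal order, and the threshold $1/2$ cannot be raised.

The main tool is a new inequality between wavelet coefficients and total variation. In its simplest form it says that, for a random set $\Lambda$ of density $\rho<1/2$, with high probability every image $h$ satisfies

$$\sum_{\lambda\in\Lambda}|\langle h,\psi_\lambda\rangle|\le\sum_{\lambda\notin\Lambda}|\langle h,\psi_\lambda\rangle|+C\sqrt{\log n}\;TV(h). \tag{1.6}$$

Estimate (1.4) would give $\log n$ here, and the gain of a square root is what opens the interval (1.5). The gain has a geometric source. At most scales a function of bounded variation is locally almost constant in some direction. Its wavelet coefficients therefore repeat along arithmetic progressions, and most such progressions lie mainly outside $\Lambda$.

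Several ingredients come from elsewhere. Reducing recovery to an inequality like (1.6) is the null space method [11]. We measure one-dimensionality by De Giorgi's excess [2] and sum it over scales, in the spirit of Jones [14]. The closest argument we know is the division of a vector martingale into convex and flat atoms by Ayoush, Stolyarov and Wojciechowski [4]. Exceptional sites are counted as for greedy lattice animals [8]. Separation conditions on jumps are familiar in total variation recovery, see [19]. The test function in Proposition 5.1(ii) follows an idea of Ajtai, Komlós and Tusnády [1].

Section 2 fixes the setting. Section 3 proves the wavelet inequality, and Section 4 the separation theorem. Section 5 gives examples showing sharpness, and Section 6 concludes.

## 2 Preliminaries and discussions

Logarithms are to base two, and $n=2^J$ is assumed large. The letters $c,C$ denote positive constants depending only on the parameters $A,\eta,\kappa,\delta$ introduced below. In Lemmas 2.1, 3.1 and 3.2 they depend only on $A$ and $\eta$.

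### 2.1 Images and wavelets

Let $\Omega=(\mathbb R/n\mathbb Z)^2$ and $G=(\mathbb Z/n\mathbb Z)^2$, with distances in the maximum norm. Let $\mathcal H\subset L^2(\Omega)$ consist of the functions that are constant on each pixel $x+[0,1)^2$. We identify them with functions on $G$. In (1.2) and (1.3) both variables range over $\mathcal H$, and $r$ has mean zero. The last requirement merely assigns the mean of $f$ to the cartoon.

For $g\in BV(\Omega)$, let $TV(g;U)$ be the usual isotropic total variation on $U$, and let $TV(g)=TV(g;\Omega)$. If $D_1,D_2$ are the forward differences, then for $h\in\mathcal H$

$$TV(h)=\sum_{x\in G}|Dh(x)|,\qquad |Dh|:=|D_1h|+|D_2h|.$$

So on $\mathcal H$ it coincides with the anisotropic discrete total variation.

Wavelets are indexed by $\lambda=(j,e,k)$, with level $1\le j\le J$, orientation $e\in\{1,2,3\}$ and position $k\in(\mathbb Z/2^{J-j}\mathbb Z)^2$. Level $1$ is the finest. We put $x_\lambda=2^jk$. The indices with fixed $(j,e)$ form a *band*, whose elements we call *sites* and identify with their positions.

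**Assumption 2.1.** The functions $\psi_\lambda$ and the constant $1/n$ form an orthonormal basis of $\mathcal H$, and $\psi_{j,e,k}=\psi_{j,e,0}(\cdot-2^jk)$. For fixed $A\ge1$ and $\eta\in(0,1]$, the function $\psi_\lambda$ is supported within distance $A2^j$ of $x_\lambda$, and

$$|\psi_\lambda|\le A2^{-j},\quad |D\psi_\lambda|\le A4^{-j},\quad |D\psi_\lambda(x)-D\psi_\lambda(y)|\le A4^{-j}\big(2^{-j}\operatorname{dist}(x,y)\big)^\eta. \tag{2.1}$$

This holds for the periodized tensor product Daubechies bases with at least three vanishing moments. Indeed, the continuous wavelets are then of class $C^{1,\eta}$ [9, Chapter 7]. The value of a discrete wavelet at $x$ is the inner product of the continuous wavelet of scale $2^j$ with the unit scale scaling function at $x$, so it inherits (2.1).

We write $c_\lambda(g)=\langle g,\psi_\lambda\rangle$, so that $|h|_W=\sum_\lambda|c_\lambda(h)|$. For $L=2^q\ge2$ define

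$$o^L_\lambda(h)=\max\big\{|c_\lambda(h(\cdot+t))-c_\lambda(h)|:\ t\in\mathbb R^2,\ |t|_\infty\le4\cdot2^jL^{-2}\big\}.$$

**Lemma 2.1.** *We have:*

*(i) $|c_\lambda(g)|\le C\,TV(g;U_\lambda)$ for $g\in BV(\Omega)$, where $U_\lambda$ is the set of points within distance $C2^j$ of $x_\lambda$. In particular, the sum of $|c_\lambda(g)|$ over one level is at most $C\,TV(g)$, and (1.4) holds on $\mathcal H$;*

*(ii) $\sum_{\lambda:\,j\ge2q}o^L_\lambda(h)\le CL^{-2}|h|_W$ for $h\in\mathcal H$.*

*Proof.* Since $\psi_\lambda$ has mean zero, the first estimate is Poincaré's inequality. The sets $U_\lambda$ of one level have bounded overlap, and $TV(\psi_\lambda)\le C$ by (2.1). This proves (i).

For (ii), the function $t\mapsto c_\lambda(h(\cdot+t))$ is bilinear on each unit square and $4\cdot2^jL^{-2}$ is an integer. So we may restrict to integer $t$. By subadditivity we may take $h=\psi_{\lambda'}$, of level $i$ say.

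If $j\ge i$, at most $C$ indices of level $j$ contribute. Each contributes at most

$$\|\psi_{\lambda'}\|_1\|\psi_\lambda(\cdot-t)-\psi_\lambda\|_\infty\le CL^{-2}2^{i-j}.$$

If $j<i$, at most $C4^{i-j}$ indices contribute. By (2.1), the oscillation of $\psi_{\lambda'}(\cdot+t)-\psi_{\lambda'}$ on the support of $\psi_\lambda$ is at most $C2^jL^{-2}4^{-i}2^{-\eta(i-j)}$. Since $\psi_\lambda$ has mean zero and $\|\psi_\lambda\|_1\le C2^j$, the whole level contributes at most $CL^{-2}2^{-\eta(i-j)}$. Both bounds are summable in $j$. □

### 2.2 Total variation at a given scale

Let $K_0$ be a smooth probability density supported in $[0,1]^2$, and let $K_i=4^{-i}\mathbf 1_{[0,2^i]^2}$ for $i\ge1$. Put

$$P_i=K_0*K_1*\cdots*K_i,\qquad T_i(h)=\int_\Omega|\nabla(P_i*h)|,$$

with the Euclidean norm of the gradient. Then $P_i$ is supported in $[0,2^{i+1}]^2$, and $TV(h)\ge T_0(h)\ge T_1(h)\ge\cdots$. Any convolution $P$ of $K_i$ with a probability measure satisfies

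$$\|P(\cdot+t)-P\|_1\le C2^{-i}|t|. \tag{2.2}$$

Since $P_{j-2q}*h$ is an average of translates of $h$, for $\lambda$ of level $j\ge 2q$ we also have

$$|c_\lambda(P_{j-2q}*h)-c_\lambda(h)|\le o^L_\lambda(h). \tag{2.3}$$

### 2.3 The two components

For $w_0\in\mathcal H$ and $a=1,2$, let $S_a^\pm=\{x:\pm D_aw_0(x)>0\}$. The union $S$ of these four sets is the *edge set*. Fix $\kappa\ge1$.

**Definition 2.1.** Let $2\le\Delta\le n$. We call $w_0$ a *$\Delta$-cartoon* if

1. $\operatorname{dist}(S_a^+,S_a^-)\ge\Delta$ for $a=1,2$;
2. for $1\le t\le t'\le\Delta$, every square of side $t'$ contains at most $\kappa tt'$ points of $G$ within distance $t$ of $S$.

The heights of the jumps are arbitrary, and the edges may be curved. For example, take a convex body in the open unit square whose nonempty horizontal and vertical sections all have positive length. Rounded rectangles with axis-parallel sides qualify, as do discs with their four extreme caps cut off. The digitized indicator of such a body is a $\Delta$-cartoon, with $\Delta$ proportional to $n$ and an absolute $\kappa$. So is a linear combination of finitely many such indicators with disjoint boundaries.

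**Definition 2.2.** A *pattern* assigns a symbol $s_\lambda\in\{0,+,-,*\}$ to each index. An image $r_0$ of mean zero is *compatible* with $s$ if $c_\lambda(r_0)=0$ when $s_\lambda=0$, and $\pm c_\lambda(r_0)\ge0$ when $s_\lambda=\pm$. The symbol $*$ imposes no condition.

Put $\varphi_0(t)=-|t|$, $\varphi_\pm(t)=\pm t$ and $\varphi_*(t)=|t|$. Checking the four cases gives, for compatible $r_0$,

$$|c_\lambda(r_0)-t|-|c_\lambda(r_0)|\ge-\varphi_{s_\lambda}(t),\qquad t\in\mathbb R. \tag{2.4}$$

Fix $\delta\in(0,1/2]$. An *$L$-progression* is a set of sites $I=\{k,k+v,\dots,k+(L-1)v\}$ in one band, where $v\in\mathbb Z^2$ and $0<|v|_\infty\le L^2$. We use this notion only in bands of side larger than $L^5$. The progression is *balanced* if

$$\sum_{\lambda\in I}\varphi_{s_\lambda}(t)\le-\delta L\qquad\text{for }t=1\text{ and }t=-1.$$

Let $L_0\ge32$ be a large power of two, depending only on $A,\eta,\delta$ and fixed in Section 3. We consider two types of patterns.

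**(D)** Every $L_0$-progression of level $j\le J-\sqrt J$ is balanced. In this case put $\omega=1$.

**(R)** The symbols are independent, and take the values $0,+,-,*$ with probabilities $\pi_0,\pi_+,\pi_-,\pi_*$ such that

$$\pi_0-\pi_*-|\pi_+-\pi_-|\ge2\delta.$$

In this case put $\omega=(\log J)^{30}$.

These types cover the three cases of the introduction. If the nonzero symbols of each band are at least $L_0^3$ positions apart, then each $L_0$-progression contains at most one of them, and (D) holds with $\delta=1/2$. The second case is (R) with $\pi_*=\rho$ and $\pi_0=1-\rho$. The third is (R) with $\pi_\pm=\rho/2$ and $\pi_0=1-\rho$.

## 3 The wavelet inequality

In this section $h\in\mathcal H$ is arbitrary. We drop it from the notation $c_\lambda$, $o^L_\lambda$, $T_i$, and put

$$\theta_\lambda=\varphi_{s_\lambda}(c_\lambda)+\delta|c_\lambda|.$$

Our aim is an upper bound for the sum of the $\theta_\lambda$. Note that $\theta_\lambda\le2|c_\lambda|$.

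### 3.1 Estimates on blocks

Let $L=2^q$ exceed a suitable constant depending on $A$. Consider a band of level $j$ with $j>2q$ and $2^{j+1}L^5\le n$, and put $g=P_{j-2q}*h$.

An *$L$-block* $Q$ is a square of $L^4\times L^4$ sites. It is *good* if all $L$-progressions contained in it are balanced. Let $\partial Q$ be the set of its sites within distance $L^3$ of its complement. Let $Q^*\subset\Omega$ be the square of side $2^jL^5$ concentric with $\{x_\lambda:\lambda\in Q\}$.

The *excess* of $g$ on a set $U$ is

$$d(U)=\int_U|\nabla g|-\Big|\int_U\nabla g\Big|=\min_{|\nu|=1}\int_U\big(|\nabla g|-\nu\cdot\nabla g\big).$$

The second expression shows that it increases with $U$. Write $d_Q=d(Q^*)$ and $a_Q=\int_{Q^*}|\nabla g|$.

**Lemma 3.1.** *Every $L$-block satisfies*

$$\sum_{\lambda\in Q}\theta_\lambda\le2\sum_{\lambda\in Q}o^L_\lambda+Ca_Q. \tag{3.1}$$

*Every good $L$-block satisfies*

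$$\sum_{\lambda\in Q}\theta_\lambda\le2\sum_{\lambda\in\partial Q}|c_\lambda|+4L\sum_{\lambda\in Q}o^L_\lambda+CL^{11}\sqrt{a_Qd_Q}. \tag{3.2}$$

*Proof.* Estimate (3.1) follows from (2.3) and Lemma 2.1(i) applied to $g$.

For (3.2), let $\nu$ attain the minimum in $d(Q^*)$, and let $\tau\perp\nu$ be a unit vector. Then

$$|\partial_\tau g|^2=|\nabla g|^2-(\nu\cdot\nabla g)^2\le2|\nabla g|\big(|\nabla g|-\nu\cdot\nabla g\big).$$

By the Cauchy–Schwarz inequality,

$$\int_{Q^*}|\partial_\tau g|\le\sqrt{2a_Qd_Q}. \tag{3.3}$$

Apply Dirichlet's approximation theorem to the slope of $\tau$ or to its inverse, whichever has modulus at most one. This gives $v\in\mathbb Z^2$ and $t\in\mathbb R\tau$ with

$$0<|v|_\infty\le L^2,\qquad |t-v|_\infty\le L^{-2}.$$

Let $k$ and $k+v$ belong to $Q$, and consider

$$c'=c_k\big(g(\cdot+2^jt)\big)=c_{k+v}\big(g(\cdot+2^j(t-v))\big).$$

The last function is an average of translates of $h$ by at most $3\cdot2^jL^{-2}$. Hence $|c'-c_{k+v}|\le o^L_{k+v}$. Next, the support of $\psi_k$ stays inside $Q^*$ when it is translated along the segment $[0,2^jt]$. Integrating along this segment gives

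$$|c'-c_k(g)|\le 2^j|t|\,\|\psi_k\|_\infty\int_{Q^*}|\partial_\tau g|.$$

With (2.3) and (3.3) we obtain

$$|c_{k+v}-c_k|\le o^L_k+o^L_{k+v}+CL^2\sqrt{a_Qd_Q}. \tag{3.4}$$

Split $Q$ into maximal progressions of step $v$. Cut each of these, starting from its first site, into $L$-progressions and a remainder of fewer than $L$ sites. The remainders lie in $\partial Q$, where we use $\theta_\lambda\le2|c_\lambda|$.

Let $I$ be one of the $L$-progressions, with first site $k_0$. The functions $\varphi_{s_k}(\cdot)+\delta|\cdot|$, $k\in I$, are $2$-Lipschitz. Since $I$ is balanced, their sum is nonpositive everywhere, and in particular at $c_{k_0}$. Therefore

$$\sum_{k\in I}\theta_k\le2\sum_{k\in I}|c_k-c_{k_0}|\le2L\sum_{k,\,k+v\in I}|c_{k+v}-c_k|.$$

Insert (3.4) and sum over $I$. There are at most $L^8$ pairs in total, which gives (3.2). □

The next lemma shows that the excess telescopes over the scales.

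**Lemma 3.2.** *For any family of disjoint $L$-blocks in the band,*

$$\sum_Qa_Q\le CL^2\int_{\bigcup Q^*}|\nabla g|,\qquad \sum_Qd_Q\le CL^2\big(T_{j-2q}-T_{j+5q+1}\big).$$

*Proof.* The squares $Q^*$ overlap at most $CL^2$ times, which proves the first bound.

Put $i=j+5q+1$ and $U_x=x-[0,2^i]^2$. A given $Q^*$ lies in $U_x$ for all $x$ in a set of area $4^{i-1}$, and for these $x$ we have $d_Q\le d(U_x)$. Each $U_x$ contains at most $CL^2$ of the $Q^*$. Hence

$$\sum_Qd_Q\le CL^2\,4^{-i}\int_\Omega d(U_x)\,dx=CL^2\big(T_{j-2q}-\|K_i*\nabla g\|_1\big).$$

Finally, $P_i*h$ is the convolution of $K_i*g$ with a probability density, so $T_i\le\|K_i*\nabla g\|_1$. □

### 3.2 Exceptional sites of a random pattern

A random pattern has unbalanced progressions, and $h$ may be chosen after the pattern is known. We show that the gradient of $h$ cannot concentrate near these progressions at many scales.

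Assume (R). For a power of two $L\ge2L_0$, call a site *$L$-bad* if it is the first site of an unbalanced $(L/2)$-progression. By Hoeffding's inequality and a union bound over the steps, this has probability at most

$$p_L=2L^4\exp(-\delta^2L/4).$$

Put $R_L=2^{\lfloor\delta^2L/10\rfloor}$. We take $L_0$ so large that, for all $L\ge 2L_0$,

$$p_LR_L^2\le1,\qquad R_L\ge2L^5. \tag{3.5}$$

Let $L_1\ge2L_0$ be the least power of two with $R_{L_1}\ge J^2$. For large $n$ we have $L_1\le C\log J$ and $R_{L_1}\le2J^4$. Both are much smaller than the side of any band of level $j\le J-\sqrt J$.

Let $X^L_{j,e}\subset\Omega$ be the set of points within distance $2^jL^5$ of some $x_\lambda$, where $\lambda$ is an $L$-bad site of the band $(j,e)$.

**Lemma 3.3.** *Assume (R). With probability at least $1-n^{-2}$, the following holds for all $h\in\mathcal H$, all $L=2^q\in[2L_0,L_1]$ and all powers of two $M\ge\omega$:*

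$$\sum_{\substack{M\le j<2M\\ j\le J-\sqrt J}}\ \sum_e\int_{X^L_{j,e}}|\nabla(P_{j-2q}*h)|\le C\Big(\frac{ML^{18}}{R_L}+\log J\Big)T_{M/2}. \tag{3.6}$$

*Proof.* Write $R=R_L$. Divide each band of level $j\le J-\sqrt J$ into *cells* of $R\times R$ sites. We also view the cells as squares of side $2^jR$ in $\Omega$, and call two of them adjacent if they touch. We first claim that, with the stated probability, for all these bands and all $L$,

$$\text{every connected family of }N\ge J\text{ cells contains at most }10L^6N\ \ L\text{-bad sites}. \tag{3.7}$$

Split the sites into $L^6$ classes according to their residues modulo $L^3$. An $(L/2)$-progression has diameter at most $L^3/8$, so the sites of one class are bad independently. Let $Y$ count the bad sites of one class in a given family of $N$ cells. By (3.5),

$$\mathbb E\exp(Y)\le\exp(2p_LR^2N)\le\exp(2N),$$

so $\mathbb P(Y\ge10N)\le\exp(-8N)$. Traversing a spanning tree shows that there are at most $n^2\,64^N$ connected families of $N$ cells. For large $n$ there are at most $J^2$ choices of the band, of $L$ and of the class. Thus (3.7) fails with probability at most

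$$J^24^J\sum_{N\ge J}\big(64\exp(-8)\big)^N\le 2J^2(4/46)^J\le n^{-2}.$$

From now on assume (3.7). For $j$ as in (3.6), put $i=j-2q$. Since $M\ge\omega>4q$, we have $i>M/2$. Write

$$P_i*h=P'*g_0,\qquad g_0=P_{M/2}*h,\qquad P'=K_{M/2+1}*\cdots*K_i.$$

The function $g_0$ is smooth. With $E_t=\{g_0>t\}$, the coarea formula gives

$$\nabla g_0=\int\nabla\mathbf 1_{E_t}\,dt,\qquad T_{M/2}=\int TV(\mathbf 1_{E_t})\,dt.$$

It therefore suffices to prove (3.6) for almost every $E=E_t$, with $P'*\mathbf 1_E$ in place of $P_i*h$ and $TV(\mathbf 1_E)$ in place of $T_{M/2}$. By Sard's theorem we may assume that $\partial E$ is a finite disjoint union of smooth closed curves $\Gamma$. Then $\nabla\mathbf 1_E=\sum_\Gamma\mu_\Gamma$, where $\mu_\Gamma$ is the inner unit normal times arc length. Call $\Gamma$ *long* at level $j$ if its length satisfies $|\Gamma|\ge JR2^j$, and *short* otherwise.

Let $\Gamma$ be long. The cells that meet it, together with their neighbours, are contained in a connected family of $N$ cells with $J\le N\le C|\Gamma|/(R2^j)$. By (3.5), this family contains every site $\lambda$ with $x_\lambda$ within distance $2^j(L^5+1)$ of $\Gamma$. By (3.7), the part of $X^L_{j,e}$ within distance $2^j$ of $\Gamma$ has area at most $CL^{16}2^j|\Gamma|/R$. Moreover, (2.2) gives

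$$|\nabla(P'*\mathbf 1_E)|\le C2^{-i}=CL^22^{-j}.$$

So this part contributes at most $CL^{18}|\Gamma|/R$ to the integral. Summing over the curves and over at most $3M$ bands gives the first term of (3.6).

At distance more than $2^j$ from all long curves, $\nabla(P'*\mathbf 1_E)$ is the sum of $P'*\mu_\Gamma$ over the short ones. Every curve satisfies

$$\|P'*\mu_\Gamma\|_1\le C|\Gamma|\min\{1,2^{-i}|\Gamma|\}.$$

Indeed, the bound $|\Gamma|$ is trivial. If $|\Gamma|<2^i$, then $\Gamma$ lifts to a closed curve in the plane, so $\mu_\Gamma$ has integral zero and (2.2) gives the other bound. Summing over the levels at which $\Gamma$ is short, we get

$$C|\Gamma|\sum_{j:\ 2^j>|\Gamma|/(JR)}\min\{1,L^22^{-j}|\Gamma|\}\le C|\Gamma|\log(JRL^2)\le C|\Gamma|\log J.$$

This gives the second term of (3.6). □

### 3.3 Summation over scales

**Theorem 3.1.** *Under Assumption 2.1 and for large $n$, let $s$ be of type (D), or of type (R) and in the event of Lemma 3.3. For every power of two $M_0\in[L_0\omega,J/2]$ and every $h\in\mathcal H$,*

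$$\sum_{\lambda:\,j\ge M_0}\theta_\lambda\le\frac\delta4|h|_W+C\sum_{M}\sqrt M\;T_{M/2}(h), \tag{3.8}$$

*where $M$ runs over the powers of two in $[M_0,J]$. The constant $C$ does not depend on $M_0$.*

*Proof.* **Step 1: choice of blocks.** Consider a band with $M_0\le j\le J-\sqrt J$. In case (D) we use only $L=L_0$. In case (R) we use all powers of two $L\in[L_0,L_1]$. Each such $L=2^q$ satisfies $4q<M_0$ and the requirements of Section 3.1.

Partition the band into $L$-blocks along the grid $\xi+L^4\mathbb Z^2$, with the same shift $\xi$ for all $L$. These partitions are nested. If $\xi$ is uniformly distributed, a given site lies in the boundary part of its $L$-block with probability at most $4/L$. So we can fix $\xi$, depending on $h$, such that

$$\sum_L\ \sum_{L\text{-blocks }Q}\ \sum_{\lambda\in\partial Q}|c_\lambda|\le\frac8{L_0}\sum_{\lambda\text{ in the band}}|c_\lambda|. \tag{3.9}$$

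Call an $L$-block of these grids a candidate if $L=L_0$, or if $L>L_0$ and it contains an $L$-bad site. Select the maximal candidates. They partition the band.

In case (D) all selected blocks are good. In case (R) a selected $L$-block with $L<L_1$ is good, since otherwise it would contain a $2L$-bad site and its parent would be a candidate. Apply (3.1) to the selected $L_1$-blocks in case (R), and (3.2) to all other selected blocks.

**Step 2: the coarsest levels.** For a level $j>J-\sqrt J$, estimate (2.3) and Lemma 2.1(i) give

$$\sum_{e,k}\theta_{j,e,k}\le2\sum_{e,k}o^{L_0}_{j,e,k}+CT_{j-2\log L_0}.$$

Here $j-2\log L_0\ge J/2$. Hence the last terms, summed over these levels, are bounded by a constant times the term of (3.8) with the largest $M$.

**Step 3: the small terms.** By (3.9) and Lemma 2.1(ii), all the boundary terms and all the terms involving $o^L_\lambda$ add up to at most

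$$\Big(\frac{16}{L_0}+C\sum_{L\ge L_0}L\cdot L^{-2}\Big)|h|_W\le\frac C{L_0}|h|_W.$$

Here $C$ depends only on $A$ and $\eta$. We fix $L_0$ so large that this is at most $\frac\delta4|h|_W$.

**Step 4: the remaining terms.** Fix $M$ and $L=2^q$. Let $\sum'$ denote summation over the selected $L$-blocks of all bands with $M\le j<2M$. By Lemma 3.2 and telescoping,

$$\sum\nolimits'd_Q\le CL^2(7q+1)T_{M-2q}\le CL^3T_{M/2}.$$

If $L>L_0$, every selected block has $Q^*\subset X^L_{j,e}$. So Lemmas 3.2 and 3.3 give $\sum'a_Q\le CL^2\,m_L\,T_{M/2}$, where

$$m_{L_0}=M,\qquad m_L=\frac{ML^{18}}{R_L}+\log J\quad(L>L_0).$$

By the Cauchy–Schwarz inequality,

$$L^{11}\sum\nolimits'\sqrt{a_Qd_Q}\le CL^{14}\sqrt{m_L}\;T_{M/2}.$$

For $L=L_0$ this is at most $C\sqrt M\,T_{M/2}$, which finishes case (D). In case (R) we have $M\ge(\log J)^{30}$, and therefore

$$\sum_{L_0<L\le L_1}L^{14}\sqrt{m_L}\le\sqrt M\sum_LL^{23}R_L^{-1/2}+C(\log J)^{15}\le C\sqrt M.$$

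Finally, since $M\le J$ and $R_{L_1}\ge J^2$, the terms $Ca_Q$ of the $L_1$-blocks add up to at most

$$CL_1^2m_{L_1}T_{M/2}\le C(\log J)^3T_{M/2}\le C\sqrt M\,T_{M/2}.$$

Summation over $M$ completes the proof. □

Inequality (1.6) is a special case. Let $s_\lambda=*$ on $\Lambda$ and $s_\lambda=0$ elsewhere, and take the least admissible $M_0$. Then use $T_i\le TV(h)$, and bound the levels $j<M_0$ by Lemma 2.1(i).

## 4 Separation analysis

The right side of (3.8) has to be paid for by the increase of $TV(w_0+h)$ over $TV(w_0)$. This increase does not control $TV(h)$, because $h$ may move an edge at no cost. We show that, together with $|h|_W$, it controls the quantities $T_i(h)$ well enough.

### 4.1 Estimates near the edges

Let $w_0$ be a $\Delta$-cartoon, and let $m\ge1$ be an integer with $2^{m+2}\le\Delta$. For $U\subset G$ put

$$\chi_i^U(x)=\min\big\{1,\ (2-2^{-i}\operatorname{dist}(x,U))_+\big\},$$

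which is zero if $U$ is empty. Write $\chi_i=\chi_i^S$ and

$$Z(h)=|h|_W+\sum_{i=1}^m\sum_{x\in G}(1-\chi_i(x))\,|Dh(x)|.$$

**Lemma 4.1.** *Let $y_1,\dots,y_m:G\to[-1,1]^2$. Suppose that $y_i$ is $C2^{-i}$-Lipschitz and vanishes at distance more than $2^{i+1}$ from $S$. Then*

$$\Big|\sum_{i=1}^m\langle y_i,Dh\rangle\Big|\le C|h|_W,\qquad h\in\mathcal H.$$

*Proof.* It suffices to take $h=\psi_\lambda$, of level $j$. If $i\ge j$, summation by parts gives

$$|\langle y_i,D\psi_\lambda\rangle|\le C2^{-i}\|\psi_\lambda\|_1\le C2^{j-i}.$$

If $i<j$, cover the support of $D\psi_\lambda$ by squares of side $t'=\min\{2^j,\Delta\}$. By Definition 2.1, $y_i$ is nonzero at no more than $C4^j2^i/t'$ points of this support. Hence

$$|\langle y_i,D\psi_\lambda\rangle|\le C(2^{i-j}+2^i/\Delta).$$

The sum of these bounds over $i\le m$ is at most $C$. □

**Lemma 4.2.** *There is a constant $C_1\ge1$ such that, for all $h\in\mathcal H$ and all integers $i\ge1$:*

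*(i) $TV(w_0+h)-TV(w_0)\ge\big(Z(h)-C_1|h|_W\big)/m$;*

*(ii) $T_i(h)\le CZ(h)/\min\{i,m\}$;*

*(iii) $\sum_{\operatorname{dist}(x,S)\ge2^{i+1}}|Dh(x)|\le Z(h)/\min\{i,m\}$.*

*Proof.* Define $z=(z_1,z_2)$ by

$$z_a=\frac1m\sum_{l=1}^m\big(\chi_l^{S_a^+}-\chi_l^{S_a^-}\big).$$

Then $z_a=\pm1$ on $S_a^\pm$, and $|z_a|\le\frac1m\sum_l\chi_l$. Considering separately the points where $D_aw_0$ is zero and nonzero, we find

$$|D_a(w_0+h)|-|D_aw_0|\ge z_aD_ah+(1-|z_a|)|D_ah|.$$

Sum over $a$ and $x$. Lemma 4.1 gives $|\langle z,Dh\rangle|\le C|h|_W/m$, and (i) follows.

For (ii) we may assume $i\le m$, since $T_i$ is nonincreasing. Choose a field $\zeta$ with $|\zeta|\le1$ and $T_i(h)=\int\zeta\cdot\nabla(P_i*h)$. The field $x\mapsto\int P_i(t)\zeta(x+t)\,dt$ is bounded by one, and it is $C2^{-i}$-Lipschitz by (2.2). Averaging its normal components over the sides of the pixels gives a $C2^{-i}$-Lipschitz field $y:G\to[-1,1]^2$ with $T_i(h)=\langle y,Dh\rangle$. Therefore

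$$i\,T_i(h)=\sum_{l=1}^i\langle\chi_ly,Dh\rangle+\sum_{l=1}^i\langle(1-\chi_l)y,Dh\rangle.$$

The first sum is at most $C|h|_W$ by Lemma 4.1, and the second is at most $Z(h)$.

Statement (iii) holds because $\chi_l(x)=0$ for all $l\le i$ at the points in question. □

### 4.2 Exact and stable separation

We say that $r_0$ *avoids the $\ell$-collar* of $w_0$ if $c_\lambda(r_0)=0$ whenever both $2^j\le\ell$ and $\operatorname{dist}(x_\lambda,S)\le\ell$. We are now ready for the main theorem.

**Theorem 4.1.** *Under Assumption 2.1 there are $c_0,C_0,n_0>0$, depending only on $A,\eta,\kappa,\delta$, with the following property. Let $n\ge n_0$, let $s$ be a pattern of type (D) or (R), and put $\ell=2^{C_0\omega}$. The statements below hold in case (D), and with probability at least $1-n^{-2}$ in case (R). They hold simultaneously for all $\Delta$-cartoons $w_0$, all $r_0$ compatible with $s$, and all $\gamma$ with*

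$$\frac{C_0}{\log\Delta}\le\gamma\le\frac{c_0}{\sqrt{\log n}}.$$

*(i) If $r_0$ avoids the $\ell$-collar of $w_0$, then*

$$F(w_0+h,r_0-h)\ge F(w_0,r_0)+\frac{\delta\gamma}2|h|_W,\qquad h\in\mathcal H. \tag{4.1}$$

*In particular, $(w_0,r_0)$ is the unique solution of (1.3) for $f=w_0+r_0$.*

*(ii) Under the same collar condition, let $f=w_0+r_0+b$ with any $b\in\mathcal H$, and let $\alpha/\beta=\gamma$. Then every solution $(w,r)$ of (1.2) satisfies*

$$|w-w_0|_W+|r-r_0|_W\le\frac{3(\|b\|_2+\alpha n)^2}{\delta\alpha}.$$

*(iii) Without the collar condition, let $f=\tilde w+r_0$ with any $\tilde w\in\mathcal H$. Then every solution $(w,r)$ of (1.3) satisfies*

$$\|w-\tilde w\|_1=\|r-r_0\|_1\le Cn\big(\gamma\omega\,TV(w_0)+TV(\tilde w-w_0)\big).$$

*Proof.* In case (R) we work in the event of Lemma 3.3. Put $m=\lceil4C_1/(\delta\gamma)\rceil$ and $C_2=5C_1/\delta$. Since $\gamma\le1$ for large $n$,

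$$\frac{C_1}m\le\frac{\delta\gamma}4,\qquad \gamma m\le C_2,\qquad m\ge\frac{\sqrt J}{c_0}. \tag{4.2}$$

If $C_0$ is large, the lower bound on $\gamma$ gives $4^{m+1}\le\Delta$. So Lemma 4.2 applies. For $h\in\mathcal H$, its first part says that

$$V:=TV(w_0+h)-TV(w_0)+\frac{C_1}m|h|_W\ \ge\ \frac{Z(h)}m. \tag{4.3}$$

Let $M_0$ be the least power of two not smaller than $C_3\omega$, where $C_3\ge L_0$. By Lemma 4.2(ii), the last term of (3.8) is at most

$$CZ(h)\sum_M\Big(\frac1{\sqrt M}+\frac{\sqrt M}m\Big)\le C\big(M_0^{-1/2}+c_0\big)Z(h).$$

Fix $C_3$ large and $c_0$ small, so that this is at most $Z(h)/(4C_2)$. By (4.2) and (4.3), $\gamma$ times this bound is at most $V/4$.

Let $\Phi$ be the sum of $|c_\lambda(h)|$ over the indices with $j<M_0$ and $c_\lambda(r_0)\ne0$. We use (2.4) at the levels $j\ge M_0$ and the triangle inequality at the others. This gives

$$|r_0-h|_W-|r_0|_W\ge\delta|h|_W-\sum_{\lambda:\,j\ge M_0}\theta_\lambda-2\Phi.$$

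Combining it with Theorem 3.1 and (4.2), we obtain

$$F(w_0+h,r_0-h)-F(w_0,r_0)\ge\frac34V+\frac{\delta\gamma}2|h|_W-2\gamma\Phi. \tag{4.4}$$

**Proof of (i).** Take $C_0$ large compared with $C_3$. By the collar condition, every index counted in $\Phi$ has $\operatorname{dist}(x_\lambda,S)>\ell$. Its set $U_\lambda$ then involves only differences at distance at least $\ell/2$ from $S$. Lemmas 2.1(i) and 4.2(iii) give

$$\Phi\le\frac{CM_0\,Z(h)}{\min\{\lfloor\log\ell\rfloor-2,\ m\}}\le\frac{Z(h)}{8C_2}.$$

The last step holds for $C_0$ and $n_0$ large, because $\log\ell=C_0\omega$ and $M_0\le 2C_3\omega=o(\sqrt J)$. Thus $2\gamma\Phi\le V/4$. Since $V\ge0$, estimate (4.4) implies (4.1).

Every competitor in (1.3) has the form $(w_0+h,r_0-h)$ with $h$ of mean zero. For such $h\ne0$ we have $|h|_W>0$, and uniqueness follows.

**Proof of (ii).** Put $h=w-w_0$, $u=w+r-w_0-r_0$ and $B=\|b\|_2+\alpha n$. Then $r=r_0-h+u$ and $|u|_W\le n\|u\|_2$. By (4.1),

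$$\beta F(w,r)\ge\beta F(w_0,r_0)+\frac{\delta\alpha}2|h|_W-\alpha n\|u\|_2.$$

Comparing the values of (1.2) at $(w,r)$ and $(w_0,r_0)$ yields

$$\frac{\delta\alpha}2|h|_W\le B\|u\|_2-\frac12\|u\|_2^2.$$

Hence $|h|_W\le B^2/(\delta\alpha)$ and $\|u\|_2\le2B$. It follows that $|u|_W\le2nB\le B^2/(\delta\alpha)$. Since $r-r_0=u-h$, this proves (ii).

**Proof of (iii).** For any $h$, Lemma 2.1(i) gives

$$\Phi\le CM_0\,TV(h)\le C\omega\big(2TV(w_0)+V\big).$$

Now $\gamma\omega\le c_0\omega/\sqrt J$ tends to zero. So for large $n$, estimates (4.3) and (4.4) imply

$$F(w_0+h,r_0-h)-F(w_0,r_0)\ge\frac{Z(h)}{2m}-C\gamma\omega\,TV(w_0).$$

Take $h=w-\tilde w=r_0-r$. Since $F(\tilde w+h,r_0-h)\le F(\tilde w,r_0)$, the left side is at most $2TV(\tilde w-w_0)$. Thus

$$Z(h)/m\le C\big(\gamma\omega\,TV(w_0)+TV(\tilde w-w_0)\big).$$

The function $h$ has mean zero. By Poincaré's inequality, Lemma 4.2(ii) and (1.4),

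$$\|h\|_1\le\|P_m*h\|_1+\|h-P_m*h\|_1\le CnT_m(h)+C2^mTV(h)\le C\Big(\frac nm+2^m\Big)Z(h).$$

Finally $m2^m\le4^m\le n$, and (iii) follows. □

**Remark 4.1.** By Definition 2.1, the collar contains at most $Cn^2\ell/\Delta$ indices. This is $o(n^2)$ whenever the interval (1.5) is nonempty. So for a random pattern of density $\rho$, statement (i) covers textures with $(\rho-o(1))n^2$ nonzero coefficients.

**Remark 4.2.** If the noise has root mean square $\sigma=\|b\|_2/n>0$ and we take $\alpha=\sigma$, then (ii) bounds the mean absolute error of the wavelet coefficients by $C\sigma$. This bound does not depend on $n$ or on the amplitudes.

In (iii), let $\tilde w=w_0$ and $TV(w_0)=O(n)$. Then the mean absolute error per pixel is $O(\gamma\omega)=o(1)$, however strong the texture on the edges. The second term in (iii) allows shapes outside Definition 2.1. For example, cutting arbitrarily small caps off a disc shows that a digitized disc is also recovered with mean error $o(1)$ when $2C_0/\log n\le\gamma\le c_0/\sqrt{\log n}$.

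## 5 Examples

The examples below show that the conditions of Theorem 4.1 reflect real limits of the model. We keep Assumption 2.1, and say that separation *fails* if $(w_0,r_0)$ is not a solution of (1.3) for $f=w_0+r_0$.

The first example concerns the range of $\gamma$. Let $\bar\rho(r_0)$ be the fraction of nonzero coefficients of $r_0$ at level $j$, averaged over $j=1,\dots,J$.

**Proposition 5.1.** *We have:*

*(i) if $w_0$ is the indicator of a square of $\Delta\times\Delta$ pixels, with $2\le\Delta\le n/2$, then separation fails for every $r_0$ when $\gamma<c/\log\Delta$;*

*(ii) if $\bar\rho=\bar\rho(r_0)>0$, then separation fails for every $w_0$ when $\gamma>C/(\bar\rho\sqrt{\log n})$.*

*Proof.* (i) We have $TV(w_0)=4\Delta$. A level with $2^j\le\Delta$ contributes at most $C\Delta$ to $|w_0|_W$, and a level with $2^j>\Delta$ at most $C\Delta^22^{-j}$. So $|w_0|_W\le C\Delta\log\Delta$. Moving $w_0$, less its mean, into the texture changes $F$ by at most $-4\Delta+C\gamma\Delta\log\Delta$, which is negative.

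(ii) Put

$$h=\sum_\lambda4^j\operatorname{sign}(c_\lambda(r_0))\,\psi_\lambda,\qquad \operatorname{sign}0=0.$$

Level $j$ has $3n^24^{-j}$ indices. So for small $t>0$,

$$|r_0-th|_W=|r_0|_W-3t\bar\rho Jn^2.$$

Let $\lambda$ and $\lambda'$ have levels $j\le i$. Since $D\psi_\lambda$ has sum zero and $\ell^1$ norm at most $C$, (2.1) gives

$$|\langle D\psi_\lambda,D\psi_{\lambda'}\rangle|\le C4^{-i}2^{-\eta(i-j)}.$$

For given $\lambda$ and $i$, at most $C$ of these products are nonzero. Therefore

$$\|Dh\|_2^2\le C\sum_{j\le i}n^24^{-j}\cdot4^j4^i\cdot4^{-i}2^{-\eta(i-j)}\le CJn^2,$$

and so $TV(h)\le Cn^2\sqrt J$. Passing to $(w_0+th,r_0-th)$ changes $F$ by at most $tn^2(C\sqrt J-3\gamma\bar\rho J)$, which is negative. □

A texture that uses every index with $2^j>\ell$ of a random set of density $\rho>0$ has $\bar\rho\to\rho$ in probability. Likewise $\bar\rho\ge c$ for a texture on a lattice of spacing $L_0^3$ in each such band. So both ends of (1.5) have the optimal order, for random and for deterministic patterns.

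The second example shows that $1/2$ is the critical density for arbitrary signs.

**Proposition 5.2.** *Fix $\rho>1/2$. For each $n$, let $w_0$ be a nonconstant $\Delta$-cartoon with $\log\Delta\ge\sqrt{\log n}$, and let $\ell\ge2$ satisfy $\log\ell=o(\sqrt{\log n})$. Let $\Lambda$ contain each index with $2^j>\ell$ independently with probability $\rho$. With probability tending to one, there is a texture with coefficients supported in $\Lambda$ for which separation fails for every $\gamma>0$.*

*Proof.* Apply Lemma 4.2(i) with $h=-w_0$ and $m=\lfloor\log\Delta\rfloor-2$. It gives $TV(w_0)\le C_1|w_0|_W/m$. By Lemma 2.1(i), each level therefore carries at most a fraction $C/m$ of $|w_0|_W$.

Consequently the fraction of $|w_0|_W$ carried by $\Lambda$ has mean $\rho-o(1)$ and variance at most $C/m$. By Chebyshev's inequality, it exceeds $1/2$ with probability tending to one. In that event put

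$$r_0=-\sum_{\lambda\in\Lambda}c_\lambda(w_0)\psi_\lambda.$$

Then $|w_0+r_0|_W<|r_0|_W$. So the decomposition with a constant cartoon has a smaller value of $F$. □

The last example shows that some restriction near the edges is needed for exact recovery.

**Proposition 5.3.** *Let $w_0$ be as in Proposition 5.1(i). Let the symbols $s_\lambda$ be independent with $\pi_\pm=\rho/2>0$ and $\pi_0=1-\rho$, and let $c_\lambda(r_0)$ have sign $s_\lambda$ for every $\lambda$. With probability bounded below independently of $n$, separation fails for every $\gamma>0$.*

*Proof.* Let $-h$ be the indicator of a corner pixel of the square. Then $TV(w_0+th)=TV(w_0)$ for $0\le t\le1$, and $|h|_W\ge(1-n^{-2})^{1/2}\ge1/2$.

Level $j$ contributes at most $C2^{-j}$ to $|h|_W$. So the levels above some constant $j_*$ contribute at most $1/8$. The remaining levels contain at most $Cj_*$ nonzero coefficients of $h$. With probability at least $(\rho/2)^{Cj_*}$, each of these has the sign $s_\lambda$. In that event, for small $t>0$,

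$$|r_0-th|_W-|r_0|_W\le-\frac{3t}8+\frac t8<0,$$

and $F$ decreases. □

## 6 Conclusions

We have shown that the two components of the total variation based wavelet shrinkage model can be the true layers of an image, despite the near equivalence of its penalties. For cartoons with separated jumps and balanced or random textures that avoid a thin collar of the edges, the noiseless model separates them exactly. The texture may have any density below $1/2$ with arbitrary signs, and any density below $1$ with random signs. For objects of size comparable to the image, the admissible ratios $\alpha/\beta$ extend from order $1/\log n$ to order $1/\sqrt{\log n}$.

The results are asymptotic. Our constants are far too large to give a tuning rule at ordinary image sizes, and we do not know the smallest possible collar for random patterns. The smoothness in Assumption 2.1 excludes the Haar basis, and other discretizations of the total variation are not covered. It would also be useful to replace the averaged bound of Theorem 4.1(ii) by an optimal mean square bound for each component under Gaussian noise.
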